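\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\claim}[2]{\par\medskip\noindent\textsc{Claim #1.} \textit{#2}\par\smallskip}

\begin{document}
\title{\bf The Inverse Problem for Efficient Solution Sets in Piecewise Linear and Continuous Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
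\maketitle

\begin{abstract}
The efficient solution set of a piecewise linear vector optimization problem is known to be a finite union of semi-closed polyhedra in the feasible set. We determine which of these unions occur, for every number $q$ of criteria, every polyhedral ordering cone, and every locally convex Hausdorff space of variables. For $q\ge3$, a nonempty union $S$ occurs if and only if $q$ iterations of the operation $S\mapsto(\cl S)\setminus S$ produce the empty set. For $q=2$, one global condition has to be added. By the Borsuk--Ulam theorem, the criterion remains necessary for arbitrary continuous objectives, and it also applies to semialgebraic sets. Thus $n+1$ criteria reproduce every nonempty piecewise linear or semialgebraic efficient set in $n\ge2$ variables, while $n$ criteria do not. We also prove that the nonempty efficient sets of continuous problems on $\R^n$ are exactly the nonempty $G_\delta$-sets, and that $8n+8$ criteria suffice for all of them.
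\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be locally convex Hausdorff topological vector spaces. A subset of $X$ cut out by finitely many non-strict continuous affine inequalities is a \emph{polyhedral convex set}. When strict inequalities are allowed too, one speaks of a \emph{semi-closed polyhedral convex set} \cite{YY}. We fix a closed affine subspace $L\subset X$ and call a set \emph{semilinear} if it is the intersection of $L$ with a finite union of semi-closed polyhedral convex sets. (In Euclidean spaces, $L$ will be the whole space.) The basic example is a \emph{generalized polyhedral convex set}, that is, the intersection of $L$ with one polyhedral convex set. A map $f:X\to Y$ is \emph{piecewise linear} if $X$ is covered by finitely many polyhedral convex sets on each of which $f$ agrees with a continuous affine map.

\medskip
Let $D\subset L$ be a nonempty semilinear set. Let $K\subset Y$ be a polyhedral convex cone which is not a linear subspace, and put $\ell(K)=K\cap(-K)$. With a map $f$ defined at least on $D$ we associate the problem
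\[
{\rm (VP)}\qquad {\rm Min}_K\{f(x)\mid x\in D\}.
\]
Its \emph{efficient solution set} $\Sol(f)$ consists of those $x\in D$ for which no $x'\in D$ satisfies $f(x)-f(x')\in K\setminus\ell(K)$. Writing $\intr K$ in place of $K\setminus\ell(K)$ defines the \emph{weakly efficient solution set} $\Sol^w(f)$. We call the positive integer
\[
q:=\operatorname{codim}\ell(K)
\]
the \emph{number of criteria}. For the Pareto cone $K=\R^q_+$ in $Y=\R^q$, this is the usual meaning of the term.

\medskip
The structure theory of these sets goes back to Arrow, Barankin, and Blackwell \cite{ABB}: for a linear problem on a convex polyhedron in $\R^n$, both are unions of faces. For piecewise linear problems in normed spaces, Zheng and Yang \cite{ZY08} showed that $\Sol^w(f)$ is still a finite union of polyhedra. The set $\Sol(f)$ may fail to be closed, and Yang and Yen \cite{YY} proved that it is a finite union of semi-closed polyhedra. Fang, Meng, and Yang \cite{FMY} treated discontinuous objectives and gave a bi-criteria algorithm.

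\medskip
Luan \cite{Luan}, whose paper is our starting point, carried the theorems of \cite{YY,ZY08} over to locally convex spaces and generalized polyhedral feasible sets. That paper includes a bi-criteria example whose efficient set is neither closed nor connected. Later, Zheng and Yang \cite{ZY21} allowed piecewise linear constraints. In the polynomial setting, the corresponding fact is that $\Sol(f)$ is semialgebraic; see Kim, Ph\d{a}m, and Tuyen \cite{KPT}.

\medskip
All these results are necessary conditions in which the number of criteria plays no role. They leave open which sets really are efficient sets, and how far from closed such a set can be. Our purpose is to answer these two questions. Put
\[
S^{(0)}=S,\qquad S^{(j+1)}=\big(\cl S^{(j)}\big)\setminus S^{(j)},
\]
with closures taken in $D$. The main theorem says that, \emph{for $q\ge3$, a nonempty set $S\subset D$ is the efficient solution set of a piecewise linear problem if and only if it is semilinear and $S^{(q)}=\emptyset$.} Moreover, a semilinear set with $S^{(q)}\ne\emptyset$ is not the efficient set of any continuous problem with $q$ criteria. So the number of criteria needed to produce a set is governed by a topological invariant of that set.

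\medskip
The invariant is classical: it is the level of $S$ in Hausdorff's hierarchy of differences of closed sets \cite{Hau}. For its descriptions by the sets $S^{(j)}$ and by alternating chains, see \cite{CPP,DM}. To our knowledge, it has not been related to vector optimization before. Our lower bound comes from the Borsuk--Ulam theorem. For the upper bound, we reduce every semilinear set to a standard subset of a simplex and realize that subset by an explicit induction.

\medskip
Section 2 collects the tools. The main theorem and its semialgebraic and smooth versions are proved in Section 3. Section 4 settles the bi-criteria case, where a further obstruction appears. In Section 5, the sets $\Sol(f)$ and $\Sol^w(f)$ are prescribed simultaneously. Section 6 characterizes the efficient sets of arbitrary continuous problems in $\R^n$.

\section{Preliminaries}

We write $e_1,e_2,\dots$ for the unit vectors of a Euclidean space, $\one=(1,\dots,1)$, and $\le$ for the componentwise order.

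\begin{lemma}\label{normal}
There is a continuous linear surjection $\pi:Y\to\R^q$ with kernel $\ell(K)$ such that $e_1\in\pi(K)\subset\R^q_+$.
\end{lemma}

\begin{proof}
The cone $K$ is given by finitely many inequalities $\langle y_j^*,y\rangle\ge0$. They define a nonzero pointed polyhedral cone in the $q$-dimensional space $Y/\ell(K)$. Let $e$ span an extreme ray of this cone. Some $q-1$ linearly independent functionals $y_j^*$ vanish at $e$, and another one is positive at $e$. Take the latter, suitably normalized, as the first coordinate of $\pi$, and the former as the other coordinates.
\end{proof}

The map $\pi$ is open and has a continuous linear right inverse. Replacing $(f,K)$ by $(\pi\circ f,\pi(K))$ changes neither solution set. Hence we assume from now on that
\begin{equation}\label{cone}
Y=\R^q,\qquad e_1\in K\subset\R^q_+ .
\end{equation}
We say that $y$ \emph{dominates} $y'$ if $y'-y\in K\setminus\{0\}$, and we use the same word for feasible points having these values. The word \emph{minimal} always refers to the order $\le$.

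\medskip
A finite family of continuous affine functions partitions $L$ into \emph{cells}: two points share a cell when every function has the same sign ($+$, $0$, or $-$) at both. Any finitely many semilinear sets are unions of cells of a single family. For a cell $\sigma$, let $\bar\sigma\subset L$ be obtained by relaxing its strict inequalities. This set is convex, it is a union of cells, and
\begin{equation}\label{segment}
(1-t)a+tb\in\sigma\qquad(a\in\bar\sigma,\ b\in\sigma,\ 0<t\le1).
\end{equation}
So $\bar\sigma$ is the closure of $\sigma$ in $X$. Consequently, semilinear sets are stable under Boolean operations and closure. Each has finitely many connected components, and these are semilinear.

Unless we say otherwise, \emph{closures and closedness of subsets of $D$ refer to the topology of $D$.} A closed semilinear set $C\subset D$ has the form $D\cap\bigcup_k\bigcap_i\{\alpha_{ki}\le0\}$ with finitely many continuous affine functions $\alpha_{ki}$. We put
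\[
\delta_C:=\min_k\max_i\max\{\alpha_{ki},0\},\qquad \delta_\emptyset:=1 .
\]
This is a nonnegative piecewise linear function on $X$ whose zero set in $D$ is $C$.

The next lemma is the known structure theorem \cite{Luan,YY,ZY08,ZY21} in the form we need.

\begin{lemma}\label{known}
Let $f:X\to\R^q$ be piecewise linear and let $Z$ be semilinear. Then $f(Z)$ is semilinear, and it is a finite union of polyhedral convex sets if $Z$ is closed in $X$. The sets $\Sol(f)$ and $\Sol^w(f)$ are semilinear, and the latter is closed.
\end{lemma}

\begin{proof}
Choose a family $(\alpha_i)$ such that $Z$ is a union of cells and $f$ agrees with an affine map $f_\sigma$ on each $\bar\sigma$. The map $x\mapsto((\alpha_i(x))_i,f_\sigma(x))$ sends $L$ onto an affine subspace of a Euclidean space. Thus $f(\sigma)$ and $f(\bar\sigma)$ are projections of a semi-closed polyhedron and of a polyhedron, respectively. Fourier--Motzkin elimination gives the first assertion. It also shows that $f(D)+(K\setminus\{0\})$ and the open set $f(D)+\intr K$ are semilinear. The two solution sets are the complements in $D$ of their preimages.
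\end{proof}

\begin{definition}
The \emph{depth} of a set $S\subset D$ is $\rho(S):=\inf\{j\ge0\mid S^{(j)}=\emptyset\}$.
\end{definition}

Thus $\rho(S)\le1$ means that $S$ is closed, and $\rho(S)\le2$ means that $S$ is locally closed.

\begin{lemma}[See \cite{CPP,DM,Hau}]\label{hausdorff}
One has $S^{(j)}\subset S$ for even $j$ and $S^{(j)}\subset(\cl S)\setminus S$ for odd $j$. Moreover, $\rho(S)\le d$ if and only if there are closed sets $C_1\supset\dots\supset C_d$ such that $S$ consists of the points lying in an odd number of them. One can then take $C_j=\cl S^{(j-1)}$.
\end{lemma}

\begin{proof}
The first assertion follows from $S^{(j+2)}\subset(\cl S^{(j)})\setminus S^{(j+1)}=S^{(j)}$.

Let $\rho(S)\le d$ and $C_j=\cl S^{(j-1)}$, and let $x$ lie in exactly $m$ of these sets. Then $x\notin S^{(m)}$. For $1\le j\le m$, the point $x$ lies in exactly one of $S^{(j-1)}$ and $S^{(j)}$. Hence $x\in S$ if and only if $m$ is odd. Conversely, if a chain $C_1\supset\dots\supset C_d$ describes $S$, then the shorter chain $C_j\cap\cl S$, $2\le j\le d$, describes $S^{(1)}$. Induction gives $\rho(S)\le d$.
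\end{proof}

Our standard objects are the simplex and its subset
\[
T^d=\{u\in\R^d\mid 0\le u_1\le\dots\le u_d\le1\},\qquad A^d=\{u\in T^d\mid \nu(u)\text{ is even}\},
\]
where $\nu(u)$ is the number of zero coordinates of $u$. Thus $A^0=T^0$ is a point, $A^1=(0,1]$, and $A^2$ is a triangle with one open side removed. For $d\ge1$, the set $A^d$ contains all points of $T^d$ with $u_1>0$. So it is dense in $T^d$ and star-shaped with respect to $\one$. Since $(A^d)^{(j)}=\{u\mid\nu(u)\ge j,\ \nu(u)-j\text{ even}\}$, its depth is $d+1$.

\begin{lemma}\label{flag}
Let $D$ and $S\subset D$ be unions of cells of a given family, and let $\rho(S)>d$. Then there are cells $\sigma_i\subset S^{(i)}$, $0\le i\le d$, with $\sigma_{i+1}\subset\bar\sigma_i$ for $i<d$, and an injective affine map $\iota:T^d\to D$ with $\iota(u)\in\sigma_{\nu(u)}$ for all $u$. In particular, $\iota^{-1}(S)=A^d$.
\end{lemma}

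\begin{proof}
Every $S^{(i)}$ is a union of cells. Start with any cell $\sigma_d\subset S^{(d)}$. Since $\sigma_{i+1}\subset\cl S^{(i)}$, the cell $\sigma_{i+1}$ meets, hence lies in, $\bar\sigma_i$ for some cell $\sigma_i\subset S^{(i)}$. Pick $a_i\in\sigma_i$. As $\sigma_{i+1}\ne\sigma_i$, some function of the family vanishes on $\bar\sigma_{i+1}$, and so at $a_{i+1},\dots,a_d$, but not at $a_i$. Therefore $a_0,\dots,a_d$ are affinely independent. With $u_0=0$ and $u_{d+1}=1$, put
\[
\iota(u)=\sum_{i=0}^d(u_{i+1}-u_i)a_i .
\]
The first nonzero coefficient has index $\nu(u)$, so $\iota(u)\in\sigma_{\nu(u)}$ by \eqref{segment}. The last assertion follows from Lemma~\ref{hausdorff}.
\end{proof}

It follows that $\rho(S)\le\dim S+1$ for every nonempty semilinear set $S$. The next lemma goes in the opposite direction and maps $S$ onto a standard set.

\begin{lemma}\label{reduction}
Let $S\subset W\subset D$ be semilinear, with $W$ closed and $\rho(W\setminus S)\le d<\rho(S)$. Then there is a piecewise linear map $p:X\to T^d$ such that
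\begin{equation}\label{red}
p(W)=T^d,\qquad S=W\cap p^{-1}(A^d).
\end{equation}
Moreover, $p\circ\iota$ is the identity for some affine map $\iota:T^d\to W$.
\end{lemma}

\begin{proof}
Put $C_j=\cl\big((W\setminus S)^{(j-1)}\big)$ for $1\le j\le d$, and let $m(x)$ be the number of these sets containing $x$. By Lemma~\ref{hausdorff}, a point $x\in W$ lies in $S$ if and only if $m(x)$ is even.

Apply Lemma~\ref{flag} to a family for which $S$, $W$, and $D$ are unions of cells. The cells $\sigma_i$ lie in $\cl S\subset W$. The function $m$ is constant on $\sigma_i$, its value there has the parity of $i$, and these values are nondecreasing in $i$ because the $C_j$ are closed. As $0\le m\le d$, we get $m=i$ on $\sigma_i$. Hence $\iota(u)\in C_j$ if and only if $u_j=0$.

Write $\delta_j=\delta_{C_j}$. The nonnegative piecewise linear functions $\delta_j(\iota(u))$ and $u_j$ have the same zeros on $T^d$. Comparing them at the vertices of a subdivision on which both are affine, we find $N\ge1$ with
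\[
N^{-1}\delta_j(\iota(u))\le u_j\le N\delta_j(\iota(u))\qquad(u\in T^d,\ 1\le j\le d).
\]
By the Hahn--Banach theorem, there are continuous affine functions $\alpha_j$ on $X$ with $\alpha_j(\iota(u))=u_j$. Define
\[
\varphi_j=\min\big\{N\delta_j,\ \max\{\alpha_j,N^{-1}\delta_j\}\big\},\qquad p_j=\min\{\varphi_j,\dots,\varphi_d,1\}.
\]
Then $p=(p_1,\dots,p_d)$ maps $X$ into $T^d$ and $p(\iota(u))=u$. The zero set of $p_j$ in $D$ is $C_j$. So $\nu(p(x))=m(x)$ on $D$, which proves \eqref{red}.
\end{proof}

Let $\Sigma=\{v\in\R^q\mid |v_1|+\dots+|v_q|=1\}$. The Borsuk--Ulam theorem \cite{Mat} states that every continuous map $\Sigma\to\R^{q-1}$ takes equal values at some pair of points $v,-v$. Composing with a projection along a vector $k$ gives the following form of it.

\begin{lemma}\label{BU}
If $g:\Sigma\to\R^q$ is continuous and $k\in\R^q\setminus\{0\}$, then $g(v)-g(-v)\in\R k$ for some $v\in\Sigma$.
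\end{lemma}

\begin{lemma}\label{sphere}
There is a continuous map $s:\Sigma\to T^q$ such that, for every $v$, exactly one of the points $s(v)$ and $s(-v)$ lies in $A^q$.
\end{lemma}

\begin{proof}
Put $s_j(v)=|v_1|+\dots+|v_{j-1}|+\max\{v_j,0\}$. Then $s(v)\in T^q$. If $v_i$ is the first nonzero coordinate of $v$, then $\nu(s(v))$ equals $i-1$ when $v_i>0$ and equals $i$ when $v_i<0$.
\end{proof}

\section{The Efficient Solution Sets in the Case of Three or More Criteria}

Our main result sharpens the structure theorems of \cite{Luan,YY} and provides their converse.

\begin{theorem}\label{main}
Let $q\ge3$. For a nonempty set $S\subset D$, the following are equivalent:
\begin{description}
\item[\rm(a)] $S=\Sol(f)$ for some piecewise linear map $f:X\to Y$;
\item[\rm(b)] $S$ is semilinear and $S=\Sol(f)$ for some continuous map $f:D\to Y$;
\item[\rm(c)] $S$ is semilinear and $\rho(S)\le q$;
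\item[\rm(d)] $S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\cdots$ for some closed semilinear subsets $C_1\supset\dots\supset C_q$ of $D$, where $C_j=\emptyset$ for $j>q$.
\end{description}
The implications {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Leftrightarrow${\rm(d)} hold for every $q\ge1$.
\end{theorem}

The proof rests on two lemmas about the standard sets. The first one is the obstruction.

\begin{lemma}\label{obstruction}
Let $q\ge1$, and let $f:D\to\R^q$ and $\iota:T^q\to D$ be continuous. Then $\iota^{-1}(\Sol(f))\ne A^q$.
\end{lemma}

\begin{proof}
Suppose that equality holds. With $s$ from Lemma~\ref{sphere}, put
\[
g_\varepsilon(v)=f\big(\iota((1-\varepsilon)s(v)+\varepsilon\one)\big)\qquad(v\in\Sigma,\ 0\le\varepsilon\le1).
\]
Exactly one of $\iota(s(v))$ and $\iota(s(-v))$ is efficient. Since efficiency depends only on the value of $f$, we have $g_0(v)\ne g_0(-v)$ for all $v$. By compactness, there is $\varepsilon>0$ such that $g_\varepsilon(v)\ne g_\varepsilon(-v)$ for all $v$. Lemma~\ref{BU} yields $v$ for which $g_\varepsilon(v)-g_\varepsilon(-v)$ is a nonzero multiple of $e_1$. So one of these two values dominates the other. But $(1-\varepsilon)s(\pm v)+\varepsilon\one\in A^q$, so both are values of efficient solutions. This is a contradiction.
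\end{proof}

Call a piecewise linear map $F:T^d\to\R^m$ a \emph{model} if
\begin{description}
\item[\rm(M1)] $F(u)$ is a minimal point of $F(T^d)$ for every $u\in A^d$;
\item[\rm(M2)] for every $u\in T^d\setminus A^d$ there is $t>0$ with $F(u)-te_1\in F(T^d)$.
\end{description}
A model has the efficient set $A^d$ for all cones between $\R_+e_1$ and $\R^m_+$ at once.

\begin{lemma}\label{model}
A model $T^d\to\R^m$ exists whenever $m\ge\max\{3,d+1\}$.
\end{lemma}

\begin{proof}
We first show that dominating values can be supplied along a polygonal path.

\claim{1}{Let $d\ge1$, let $G:T^d\to\R^m$ be piecewise linear, and let $\Gamma$ be a polygonal path meeting $G(A^d)$. Put $Q=G(T^d)\cup\Gamma$. Suppose that all points of $G(A^d)\cup\Gamma$ are minimal in $Q$, and that for each $u\notin A^d$ there is $t>0$ with $G(u)-te_1\in Q$. Then there is a model $T^d\to\R^m$.}

Since $A^d$ is star-shaped with respect to $\one$, there is a piecewise linear path $\gamma:[\frac12,1]\to G(A^d)\cup\Gamma$ which starts at $G(\one)$ and covers $\Gamma$. With the minimum taken componentwise, put
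\[
F(u)=\begin{cases}G(\min\{2u,\one\})&\text{if }u_1\le\frac12,\\ \gamma(u_1)&\text{if }u_1\ge\frac12.\end{cases}
\]
The formulas agree for $u_1=\frac12$. As $F(u/2)=G(u)$, we have $F(T^d)=Q$. The map $u\mapsto\min\{2u,\one\}$ preserves $\nu$, and the points with $u_1\ge\frac12$ lie in $A^d$. So $F$ is a model.

\claim{2}{There is a model $T^2\to\R^3$.}

Put $G(u)=(u_1+u_2,\,u_2-u_1,\,-u_2)$ and $\Gamma=\{(0,t,-t)\mid0\le t\le1\}$. The segment $\Gamma$ contains $G(0)$, and $0\in A^2$. Distinct points of $\Gamma$ are incomparable. So are distinct points of $G(T^2)$, because they lie in the plane $y_1+y_2+2y_3=0$. The inequality $G(u)\le(0,t,-t)$ forces $u=0$ and $t=0$. The inequality $(0,t,-t)\le G(u)$ means $u_2\le t\le u_2-u_1$, that is, $u_1=0$ and $t=u_2$. In that case the difference of the two points is $u_2e_1$. Since $T^2\setminus A^2=\{u\in T^2\mid u_1=0<u_2\}$, Claim 1 applies.

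\claim{3}{If $m\ge2$ and there is a model $F:T^d\to\R^m$, then there is a model $T^{d+1}\to\R^{m+1}$.}

After a translation, all points of $P=F(T^d)$ have positive coordinates. The points of $T^{d+1}$ are $(tu,t)$ with $u\in T^d$ and $0\le t\le1$, and $\nu(tu,t)=\nu(u)$ for $t>0$. Define
\[
G(tu,t)=(tF(u),-t).
\]
This map is linear on the cone over each affine piece of $F$, so it is piecewise linear.

Suppose that $G(t'u',t')\le G(tu,t)$. Then $t'\ge t$ and $t'F(u')\le tF(u)$. If $t=0$, then $t'=0$. If $t>0$ and $u\in A^d$, then $F(u')\le(t/t')F(u)\le F(u)$, so (M1) gives $F(u')=F(u)$ and $t'=t$. Hence the origin and all points of $G(A^{d+1})$ are minimal in $G(T^{d+1})$. Property (M2) passes from $F$ to $G$ at all points with $t>0$. If $d+1$ is even, then $0\in A^{d+1}$, and $G$ is a model.

Let $d+1$ be odd. We must now dominate the origin without dominating any point of $G(A^{d+1})$. Let $b$ be the lexicographically least point of $P$. It minimizes the first coordinate on $P$, and $b\in F(A^d)$ by (M2). Moreover,
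\begin{equation}\label{corner}
\text{no }y\in P\text{ satisfies }y_j>b_j\text{ for all }j=2,\dots,m.
\end{equation}
Indeed, by density such a point could be found in $F(A^d)$. It would satisfy $y\ge b$ and $y\ne b$, contrary to (M1).

Let $\Gamma=[g_0,g_1]\cup[g_1,g_2]\subset\R^{m+1}$, where
\[
g_0=(b,-1)\in G(A^{d+1}),\qquad g_1=(-1,b_2+1,\dots,b_m+1,-1),\qquad g_2=-2e_1 .
\]
There are three kinds of comparison to check.

First, distinct points of $\Gamma$ are incomparable. The first coordinate strictly decreases along $\Gamma$. The later of two points has the larger second coordinate if both lie on $[g_0,g_1]$, and the larger last coordinate otherwise.

Second, no point $g\in\Gamma\setminus\{g_0\}$ satisfies $(ty,-t)\le g$ with $y\in P$ and $0\le t\le1$. On $[g_1,g_2]$ this holds because the first coordinate is negative. On $(g_0,g_1]$ the inequality would force $t=1$ and $y_1<b_1$.

Third, a point $g\in\Gamma\setminus\{g_0,g_2\}$ has the form $(c_1,\theta c_2,\dots,\theta c_m,-\theta)$ with $0<\theta\le1$ and $c_j>b_j$ for $j\ge2$. If $g\le(ty,-t)$, then $t\le\theta$ and $\theta c_j\le ty_j\le\theta y_j$ for $j\ge2$, which contradicts \eqref{corner}. The inequality $g_2\le(ty,-t)$ holds only for $t=0$.

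Thus all points of $G(A^{d+1})\cup\Gamma$ are minimal in $G(T^{d+1})\cup\Gamma$, and $G(0)-2e_1\in\Gamma$. Claim 1 completes the proof of Claim 3.

\medskip
A constant map on $T^0$ is a model. Claim 3 with $m=2$ then gives a model $T^1\to\R^3$. Claims 2 and 3 give models $T^d\to\R^{d+1}$ for all $d\ge2$. Appending zero coordinates covers the larger values of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{known} gives (a)$\Rightarrow$(b). Lemmas~\ref{flag} and~\ref{obstruction} give (b)$\Rightarrow$(c), and Lemma~\ref{hausdorff} gives (c)$\Leftrightarrow$(d).

Assume (c) and $q\ge3$. Put $W=\cl S$ and $d=\rho(S)-1=\rho(W\setminus S)$. Take $p$ from Lemma~\ref{reduction} and a model $F:T^d\to\R^q$ from Lemma~\ref{model}, and define
\begin{equation}\label{objective}
f=F\circ p+\delta_We_1 .
\end{equation}
By \eqref{red}, $f(W)=F(T^d)$. Hence each $x\in D\setminus W$ is dominated by a point of $W$ with value $F(p(x))$. Each $x\in W\setminus S$ is dominated by (M2). Finally, let $x\in S$, $x'\in D$, and $f(x')\le f(x)$. Then $F(p(x'))\le f(x')\le F(p(x))$, and (M1) yields $f(x')=f(x)$. Since $K\subset\R^q_+$, the point $x$ is efficient. So $\Sol(f)=S$.
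\end{proof}

\begin{remark}
Compared with \cite{Luan,YY,ZY21}, the implication (a)$\Rightarrow$(d) adds a bound which is independent of the number of pieces and of the space $X$. The efficient set is always a union of at most $\lceil q/2\rceil$ locally closed sets. The converse shows that, for $q\ge3$, no further property is shared by all nonempty efficient sets. It also shows that this class of sets depends on $K$ only through $q$.
\end{remark}

Problem (VP) and the depth make sense for any topological space $D$, and the criterion extends beyond the polyhedral setting.

\begin{theorem}\label{semialg}
Let $q\ge3$, and let $S\subset D\subset\R^n$ be nonempty semialgebraic sets. The following are equivalent:
\begin{description}
\item[\rm(a)] $S=\Sol(f)$ for some continuous map $f:D\to\R^q$;
\item[\rm(b)] $S=\Sol(f)$ for some continuous semialgebraic map $f:D\to\R^q$;
\item[\rm(c)] $S=\Sol(f)$ for some map $f$ of class $C^\infty$ from an open neighborhood of $D$ to $\R^q$;
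\item[\rm(d)] $\rho(S)\le q$.
\end{description}
\end{theorem}

\begin{proof}
By the triangulation theorem \cite[Chapter 8]{vdD}, a semialgebraic homeomorphism carries $D$ and $S$ onto unions of relatively open simplices of a finite simplicial complex. These unions are semilinear, and the homeomorphism preserves depth. So Theorem~\ref{main} gives (a)$\Rightarrow$(d)$\Rightarrow$(b). Both (b) and (c) imply (a).

Assume (d), and let $W$, $d$, and $F$ be as in \eqref{objective}. Transporting Lemma~\ref{reduction} by the homeomorphism, we get continuous maps $p:D\to T^d$ and $\iota:T^d\to W$ satisfying \eqref{red} and $p\circ\iota={\rm id}$. Triangulate $T^d$ so that $F$ is affine on each simplex, and let $\lambda_v$ be the barycentric coordinate function of the vertex $v$.

By Whitney's theorem, every closed subset of $\R^n$ is the zero set of a nonnegative $C^\infty$ function. Choose such functions $\mu$ and $\mu_v$ whose zero sets meet $D$ in $W$ and in $\{\lambda_v\circ p=0\}$, respectively. On the open set $\{\sum_v\mu_v>0\}\supset D$, put
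\[
\tilde p=\frac{\sum_v\mu_v\,v}{\sum_v\mu_v},\qquad f=\frac{\sum_v\mu_vF(v)}{\sum_v\mu_v}+\mu e_1 .
\]
For $x\in D$, the points $\tilde p(x)$ and $p(x)$ lie in the same relatively open simplex. Hence $f=F\circ\tilde p+\mu e_1$ and $\nu\circ\tilde p=\nu\circ p$ on $D$. The continuous map $\tilde p\circ\iota$ sends every face of $T^d$ into itself. Such a self-map of a simplex is surjective, by a standard consequence of Brouwer's theorem. So $\tilde p$ satisfies \eqref{red}, and the argument following \eqref{objective} gives $\Sol(f)=S$.
\end{proof}

Since $\rho(S)\le\dim S+1$, and since semialgebraic problems have semialgebraic efficient sets by the Tarski--Seidenberg theorem, we obtain a bound on the number of criteria ever needed.

\begin{corollary}\label{nplusone}
Let $n\ge2$. A nonempty efficient set of a piecewise linear (resp., semialgebraic) problem in $n$ variables, with any number of criteria, is also the efficient set of a piecewise linear (resp., continuous semialgebraic) problem with the same feasible set and $K=\R_+^{n+1}$.
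\end{corollary}

The next example shows that $n+1$ cannot be lowered, even if arbitrary continuous objectives are admitted.

\begin{example}\label{lex}
Let $D=\R^n$, and let $\Lambda_n$ be the cone of nonzero vectors whose first nonzero coordinate is positive. Let $S=\Lambda_n$ for odd $n$ and $S=\Lambda_n\cup\{0\}$ for even $n$. Put $V_j=\{x\mid x_1=\dots=x_j=0\}$. Induction on $j\le n$ gives $S^{(j)}=V_j\cap S$ for even $j$ and $S^{(j)}=V_j\setminus S$ for odd $j$. So $S^{(n)}=\{0\}$ and $\rho(S)=n+1$. Therefore the convex cone $S$ is not the Pareto set of any $n$ continuous functions on $\R^n$. For $n\ge2$, it is the Pareto set of $n+1$ piecewise linear functions.
\end{example}

\section{The Efficient Solution Sets in the Bi-criteria Case}

In this section $D$ is closed in $X$; for instance, it may be a generalized polyhedral convex set. For every $q$, a nonempty closed semilinear set $S\subset D$ equals $\Sol(\delta_Se_1)$. For $q=1$ there are no other nonempty efficient sets. Only the case $q=2$ remains.

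\begin{theorem}\label{two}
Let $q=2$. A nonempty set $S\subset D$ is the efficient solution set of a piecewise linear problem if and only if it is semilinear, $\rho(S)\le2$, and at least one of the following holds:
\begin{description}
\item[\rm(i)] some connected component of $S$ is closed;
\item[\rm(ii)] some piecewise linear function $h:X\to\R$ vanishes on $S$ and is unbounded on $D$.
\end{description}
\end{theorem}

\begin{proof}
After a linear change of coordinates, $K$ is either $\R_+e_1$ or $\R^2_+$.

Suppose first that $S=\Sol(f)$ with $f$ piecewise linear. By Theorem~\ref{main}, $S$ is semilinear and $\rho(S)\le2$. By Lemma~\ref{known}, $Q=f(D)$ is a finite union of polyhedra, and its set of efficient points $E=f(S)$ is semilinear.

\claim{1}{If $Q\not\subset E+K$, then {\rm(ii)} holds.}

Take $y\in Q\setminus(E+K)$. The closed set $Q\cap(y-K)$ is unbounded, since otherwise a minimizer of the sum of the coordinates on it would lie in $E$. Hence it contains a ray $z-\R_+v$ with $v\in K\setminus\{0\}$. The distance to $E$ in the maximum norm is a piecewise linear function on $\R^2$. If it were bounded on this ray, then $-v$ would be a recession direction of $\bar\tau$ for some cell $\tau\subset E$. By \eqref{segment}, $\tau$ would contain two points differing by $v$, which is impossible. So $h(x)=\dist(f(x),E)$ satisfies (ii).

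\claim{2}{If $Q\subset E+K$, then {\rm(i)} holds.}

Since $e_1\in K$, the second coordinate is injective on $E$. It maps the components $E_1,\dots,E_m$ of $E$ onto disjoint intervals $J_1<\dots<J_m$, some of which may be points. Each $E_i$ is the graph over $J_i$ of a function with finitely many affine pieces, and this function is continuous because its graph is connected.

Suppose that $\beta$ is a finite endpoint of $J_i$ with $\beta\notin J_i$. Then $E_i$ has a limit point $y\in Q\setminus E$ with $y_2=\beta$. By assumption, $y$ is dominated by some $y'\in E$, and $y_2'\le\beta$. In particular, $\beta$ cannot be the lower endpoint of $J_1$.

If $\beta$ is the upper endpoint of $J_i$, then $y_2'=\beta$. This is clear for $K=\R_+e_1$. For $K=\R^2_+$, the first coordinate decreases on $E$ as the second increases, so all points of $E_i$ have first coordinate at least $y_1\ge y_1'$. If $y'_2<\beta$, those close to $y$ would be dominated by $y'$. We conclude that in this case $i<m$ and $J_{i+1}$ contains its lower endpoint $\beta$.

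Now take the least $i$ such that $J_i$ is unbounded above or contains its upper endpoint; the index $m$ has this property. By the last two paragraphs, $J_i$ is closed, and hence so is $E_i$. The set $D\cap f^{-1}(E_i)$ is nonempty and closed, and it is a union of components of $S$. Each of these components is closed.

\claim{3}{The stated conditions are sufficient.}

We may assume that $S$ is not closed. Put $C=\cl S$ and $B=C\setminus S$; the set $B$ is nonempty and closed. Choose a cell $\sigma\subset S$ whose closure meets $B$. By \eqref{segment}, there is $\varepsilon>0$ such that $a=\min\{\delta_B,\varepsilon\}$ maps $\sigma$ onto $(0,\varepsilon]$. Let $R=\{(t,-t)\mid0<t\le\varepsilon\}$. We use the objective
\[
f=\big(w+\delta_C,\ -\max\{w,0\}\big)
\]
with a suitable piecewise linear function $w\le\varepsilon$.

In case (i), let $S_0$ be a closed component of $S$. The set $C'=C\setminus S_0=\cl(S\setminus S_0)$ is closed and contains $\sigma$. By Lemma~\ref{known}, $\delta_{C'}(S_0)$ is closed, so it is bounded away from zero. For large $N$, the function $w=\max\{-1,a-N\delta_{C'}\}$ equals $-1$ on $S_0$ and equals $a$ on $C'$. Then $f(S)=R\cup\{(-1,0)\}$ consists of pairwise incomparable points. Moreover, $f(B)=\{(0,0)\}$ and $f(D\setminus S)\subset f(S)+(0,\infty)e_1$. Hence $\Sol(f)=S$.

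In case (ii), put $w=a-|h|-\delta_C$. Then $w=a$ on $C$, so $f(S)=R$. If $x\in D\setminus S$ and $w(x)>0$, then $x\notin C$ and $f(x)\in R+(0,\infty)e_1$. If $w(x)\le0$, then $f(x)=(a(x)-|h(x)|,0)$. Values of this last kind dominate no point of $R$. None of them is efficient, because their first coordinates are unbounded below. Again $\Sol(f)=S$.
\end{proof}

Theorems~\ref{main} and~\ref{two} determine the least number of criteria in all cases.

\begin{corollary}
Let $S\subset D$ be nonempty and semilinear. The least number of piecewise linear functions having $S$ as their Pareto set on $D$ is $\rho(S)$, with one exception: if $\rho(S)=2$ and neither {\rm(i)} nor {\rm(ii)} holds, this number is $3$.
\end{corollary}

\begin{example}
Condition (ii) fails on a polytope. So a connected efficient set of a piecewise linear bi-criteria problem on a polytope is always closed. The interval $(0,1]$ needs three criteria when $D=[0,1]$, but only two when $D=\R$. The non-closed efficient set in the example of \cite[Section 4]{Luan} has depth $2$, and one of its two components is closed.
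\end{example}

\section{The Joint Structure of the Two Solution Sets}

In this section $\intr K\ne\emptyset$, and we fix $k\in\intr K$. Every nonempty closed semilinear set $W\subset D$ equals $\Sol^w(\delta_Wk)$. Prescribing the two solution sets together is more delicate.

\begin{theorem}\label{pairs}
Let $q\ge3$, and let $S\subset W\subset D$ be nonempty semilinear sets with $W$ closed.
\begin{description}
\item[\rm(a)] If $S=\Sol(f)$ and $W=\Sol^w(f)$ for a continuous map $f$, then $\rho(S)\le q$ and $\rho(W\setminus S)\le q$.
\item[\rm(b)] If $\rho(S)<q$ or $\rho(W\setminus S)<q$, then $S=\Sol(f)$ and $W=\Sol^w(f)$ for a piecewise linear map $f$.
\end{description}
\end{theorem}

\begin{proof}
The first inequality in (a) is part of Theorem~\ref{main}. Suppose that $\rho(W\setminus S)>q$. Lemma~\ref{flag} gives $\iota:T^q\to W$ with $\iota^{-1}(W\setminus S)=A^q$. By Lemma~\ref{sphere}, the map $g=f\circ\iota\circ s$ satisfies $g(v)\ne g(-v)$ on $\Sigma$. By Lemma~\ref{BU}, some difference $g(v)-g(-v)$ is a nonzero multiple of $k$. This is impossible for values of two weakly efficient solutions. So (a) holds.

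\claim{1}{Assertion {\rm(b)} holds if $\rho(S)\ge q$.}

Here $\rho(W\setminus S)\le q-1<\rho(S)$. Apply Lemmas~\ref{reduction} and~\ref{model} with $d=q-1$ and put $f=F\circ p+\delta_Wk$. The argument following \eqref{objective} gives $\Sol(f)=S$, and it shows that no point outside $W$ is weakly efficient. If $x\in W$ and $f(x)-f(x')\in\intr K$, then $F(p(x))-F(p(x'))\in\intr\R^q_+$. Since $A^d$ is dense, this contradicts (M1). So $\Sol^w(f)=W$.

\claim{2}{For $d\le q-2$, there is a piecewise linear map $H:T^d\times[0,1]\to\R^q$ with three properties: the efficient set of $H(\cdot,0)$ on $T^d$ is $A^d$; one has $H(u,t)-H(u,0)\in K\setminus\{0\}$ for $t>0$; and no two values of $H$ differ by an element of $\intr K$.}

If $q\ge4$ or $d=0$, take a model $F:T^d\to\R^{q-1}$ and put $H(u,t)=(F(u)+te_1,0)$.

Let $q=3$ and $d=1$. Denote by $v_1,\dots,v_m$ the vertices of the polygon $K\cap\{y_1+y_2+y_3=1\}$ in cyclic order. Let $\gamma$ be an injective piecewise linear parametrization by $[0,1]$ of the path with successive vertices
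\[
\tfrac13(2v_1+v_m),\ v_1,\ v_2,\ \dots,\ v_m,\ \tfrac13(v_1+v_m).
\]
This path lies in the boundary of $K$. If one of its points $y$ dominates another one $y'$, then $y$ and $y'-y$ lie in every facet of $K$ containing $y'$. The path meets each facet other than $\R_+v_1+\R_+v_m$ in a side of the polygon, where no domination occurs. In the remaining facet, with coordinates relative to $v_1,v_m$, it consists of the points $(1-\theta,\theta)$ and $(\theta,1-2\theta)$ for $0\le\theta\le\frac13$. Among these, only $\gamma(0)$ is dominated. So the efficient set of $\gamma$ is $(0,1]=A^1$.

Triangulate $[0,1]^2$ so that, on each triangle, $(u,t)\mapsto\gamma(u)$ is affine with values in one facet. Put $H(u,t)=(1+t)\gamma(u)$ at the vertices and extend affinely. At a point $(u,t)=\sum_i\lambda_i(u_i,t_i)$ of a triangle,
\[
H(u,t)=\gamma(u)+\sum_i\lambda_it_i\gamma(u_i).
\]
The last sum vanishes for $t=0$ and lies in $K\setminus\{0\}$ for $t>0$. All values of $H$ lie in the boundary of $K$, so no two of them differ by an element of $\intr K$.

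\claim{3}{Assertion {\rm(b)} holds if $\rho(S)<q$.}

Put $C=\cl S$ and $d=\rho(S)-1$. Take $p$ from Lemma~\ref{reduction} applied to $S\subset C$, and define
\[
f=H\big(p,\min\{\delta_C,1\}\big)+\delta_Wk .
\]
For $x\in D$, choose $x'\in C$ with $p(x')=p(x)$. Then $f(x)-f(x')$ lies in $K$. It is nonzero if $x\notin C$, and it lies in $\intr K$ if $x\notin W$. Hence $\Sol^w(f)\subset W$, and $\Sol(f)$ is the efficient set of $f$ on $C$. The latter is $C\cap p^{-1}(A^d)=S$. The third property of $H$ gives $W\subset\Sol^w(f)$.
\end{proof}

Theorem~\ref{pairs} decides every case except $\rho(S)=\rho(W\setminus S)=q$. In that case the two depths do not determine the answer.

\begin{example}
Let $D=\R^q$, $W=\Sigma$, and $S=\Sigma\cap\Lambda_q$. Then $W\setminus S=-S$, and the computation of Example~\ref{lex} shows that both sets have depth $q$. Suppose that $S=\Sol(f)$ and $W=\Sol^w(f)$ with $f$ continuous. Then $f(v)\ne f(-v)$ on $\Sigma$, and Lemma~\ref{BU} contradicts weak efficiency. So each of $S$ and $W$ can be realized with $q$ criteria, but the pair cannot.

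On the other hand, let $D=W$ be the union of disjoint copies of $T^{q-1}$ and $T^{q-2}\times[0,1]$ in $\R^{q-1}$. Let $f$ be a model on the first part and $H+N(e_1-e_2)$ on the second. For large $N$, values from different parts are incomparable. Then $\Sol^w(f)=W$, and $S=\Sol(f)$ is the union of $A^{q-1}$ and $A^{q-2}\times\{0\}$. Again $\rho(S)=\rho(W\setminus S)=q$.
\end{example}

\section{The Efficient Solution Sets in the Continuous Case}

For general sets, the depth no longer bounds the number of criteria from below. For instance, put $Z=\{0\}\cup\bigcup_{j\ge1}[\frac1{2j+1},\frac1{2j}]$. The Pareto set of the two functions $x$ and $-\int_0^x\dist(t,Z)\,dt$ on $[0,1]$ is the complement of $\bigcup_j(\frac1{2j+1},\frac1{2j}]$, and it has depth $3$. Nevertheless, the efficient sets can be described completely, and Corollary~\ref{nplusone} survives up to a constant factor. In this section $K$ is the Pareto cone. Recall that a $G_\delta$-set is a countable intersection of open sets.

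\begin{theorem}\label{Gdelta}
Let $D\subset\R^n$ be closed. A nonempty set $S\subset D$ is the efficient solution set of a continuous problem with finitely many criteria if and only if it is a $G_\delta$-set. In that case $8n+8$ criteria suffice.
\end{theorem}

We use the following facts about separable metrizable spaces \cite{HW}. Subsets of $\R^n$ have dimension at most $n$. A countable union of closed sets of dimension at most $n$ has dimension at most $n$. One has $\dim(A\cup B)\le\dim A+\dim B+1$. A compact space of dimension at most $m$ embeds in $\R^{2m+1}$.

We also use two facts from \cite{Kec}. A nonempty $G_\delta$-subset of $\R^n$ without isolated points contains a Cantor set. Every nonempty compact metric space is a continuous image of the Cantor set. One more lemma is needed.

\begin{lemma}\label{plane}
Let $z_1,z_2,\dots$ be a finite or infinite sequence of distinct points of a compact metric space $M$. There is a continuous map $\varphi:M\to\R^2$ with $\varphi^{-1}(\varphi(z_i))=\{z_i\}$ for all $i$.
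\end{lemma}

\begin{proof}
Start with $\varphi_0=0$. Suppose that $\varphi_{j-1}$ has the required property at $z_1,\dots,z_{j-1}$ and takes its values in a finite union $\Gamma$ of segments. Put $y=\varphi_{j-1}(z_j)$. Choose a closed disc $\Delta$ centered at $y$, so small that $\Gamma\cap\Delta$ is star-shaped with respect to $y$ and
\[
\diam\Delta\le2^{-j},\qquad \diam\Delta\le2^{-j}\dist(\varphi_{j-1}(z_i),\Delta)\quad(i<j).
\]
Take $y'\in\Delta\setminus\Gamma$, and take $\varepsilon>0$ such that $\varphi_{j-1}$ maps the closed $2\varepsilon$-ball about $z_j$ into $\Delta$. With $t=\dist(x,z_j)/\varepsilon$, put
\[
\varphi_j(x)=\begin{cases}(1-t)y'+ty&\text{if }t\le1,\\ y+(t-1)(\varphi_{j-1}(x)-y)&\text{if }1\le t\le2,\\ \varphi_{j-1}(x)&\text{if }t\ge2.\end{cases}
\]
This continuous map takes its values in $\Gamma\cup[y,y']$, and it takes the value $y'$ only at $z_j$. It moves values only within $\Delta$. Hence $\|\varphi_j-\varphi_{j-1}\|\le2^{-j}$ and
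\[
\|\varphi_j(x)-\varphi_j(z_i)\|\ge(1-2^{-j})\|\varphi_{j-1}(x)-\varphi_{j-1}(z_i)\|\qquad(i<j).
\]
As $\prod_{j\ge1}(1-2^{-j})>0$, the limit of the maps $\varphi_j$ (or the last of them) has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Gdelta}]
For continuous $f$, the set of pairs $(x,x')\in D\times D$ with $f(x)-f(x')\in K\setminus\{0\}$ is $\sigma$-compact. So is its projection $D\setminus\Sol(f)$. Hence $\Sol(f)$ is a $G_\delta$-set.

Conversely, let $S$ be a nonempty $G_\delta$-set. We construct a continuous map $f:\R^n\to\R^{8n+8}$ for which no point of $S$ is dominated and every other point is dominated by a point of $S$. Its restriction to any $D\supset S$ then has the efficient set $S$. Since $\R^n$ is homeomorphic to an open cube, we may assume that $S$ is bounded.

Let $C$ be the closure of $S$ in $\R^n$, let $I\subset S$ be the set of isolated points of $C$, and let $U$ be the complement in $C$ of the closure of $I$. Then $C\setminus S$ is the disjoint union of the $\sigma$-compact sets $Z'=U\setminus S$ and $Z''=C\setminus(U\cup S)$. We shall dominate $Z'$ by Cantor sets in $S$, and $Z''$ by points of $I$.

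\claim{1}{A bounded $\sigma$-compact set $Z\subset\R^n$ is the union of countably many nonempty compact sets with two properties. Only finitely many of them have diameter exceeding any given $\varepsilon>0$, and they can be colored with $0,\dots,n$ so that sets of the same color are disjoint.}

Write $Z=\bigcup_iZ_i$ with compact sets $\emptyset=Z_0\subset Z_1\subset\cdots$, and let $O\supset Z$ be a bounded open cube. For $i\ge1$, take a locally finite triangulation of $O\setminus Z_{i-1}$ whose simplices have diameters less than $1/i$ and tending to zero. Give color $c$ to the closed stars, in the second barycentric subdivision, of the barycenters of the $c$-dimensional simplices. These stars cover $O\setminus Z_{i-1}$, and stars of one color are disjoint. Their nonempty intersections with $Z_i$, taken for all $i$, form the required family.

\medskip
Apply Claim 1 to both sets, and write $Z'=\bigcup_{j\in J'}P_j$ and $Z''=\bigcup_{j\in J''}P_j$. Here $J'$ and $J''$ are disjoint sets of positive integers. Let $c(j)$ be the color of $P_j$.

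Each nonempty open subset of $U$ meets $S$ in a nonempty $G_\delta$-set without isolated points. This intersection contains a Cantor set, and hence one which is nowhere dense in $C$. So we can successively choose disjoint Cantor sets $M_j\subset S\cap U$, $j\in J'$, with $M_j$ inside the $1/j$-ball about a point of $P_j$. Choose continuous surjections $\pi_j:M_j\to P_j$. For $j\in J''$, put $M_j=P_j$ and let $\pi_j:M_j\to P_j$ be constant.

Call $J\subset J'\cup J''$ \emph{admissible} if all indices in $J\cap J''$ have the same color. In that case the sets $M_j$, $j\in J$, are disjoint. Define $r_J:C\to C$ to be $\pi_j$ on $M_j$ for $j\in J$, and the identity elsewhere. Then $r_J\circ r_J=r_J$. Let $C_J$ be the quotient space of $C$ whose points are the fibers of $r_J$.

\claim{2}{For admissible $J$, the space $C_J$ is compact and metrizable. Moreover, $\dim C_{J'}\le2n+1$.}

For each $\varepsilon>0$, the map $r_J$ moves points by more than $\varepsilon$ only on finitely many of the compact sets $M_j$, and it is continuous on each of them. So the closure of its graph lies in the union of the graph and the diagonal. Suppose that $x_i\to x$, $x_i'\to x'$, and $r_J(x_i)=r_J(x_i')$. Any cluster point $y$ of the sequence $r_J(x_i)$ lies in both $\{x,r_J(x)\}$ and $\{x',r_J(x')\}$. Therefore $r_J(x)=r_J(y)=r_J(x')$. Thus the equivalence relation is closed, and its quotient is compact and metrizable.

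The quotient map $C\to C_{J'}$ embeds each $P_j$, $j\in J'$. So the image of $Z'$ has dimension at most $n$. Over the rest of $C_{J'}$ this closed map is one-to-one, hence a homeomorphism. So the rest has dimension at most $n$ too, and the claim follows.

\medskip
We now define three kinds of continuous maps on $C$.

An embedding of $C_{J'}$ gives a map $g:C\to\R^{4n+3}$ with the same fibers as $r_{J'}$.

For each color $c$, apply Lemma~\ref{plane} to $C_J$ with $J=J'\cup\{j\in J''\mid c(j)=c\}$. We get $\varphi_c:C\to\R^2$ with $\varphi_c\circ r_{J'}=\varphi_c$, such that each $P_j$ with $j\in J''$ and $c(j)=c$ is a full fiber of $\varphi_c$.

For $j\in J'$, the compact sets $M_j$ and $P_j$ have disjoint images in $C_{J'\setminus\{j\}}$. Urysohn's lemma gives $\eta_j:C\to[0,1]$ which factors through this quotient, vanishes on $M_j$, and equals $1$ on $P_j$. Put $h_c=\sum_{j\in J',\,c(j)=c}2^{-j}\eta_j$.

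For a vector $y$, let $\hat y$ be $y$ followed by minus the sum of its coordinates. Note that $\hat y\le\hat y'$ implies $y=y'$. The map
\[
f_0=(\hat g,\hat\varphi_0,\dots,\hat\varphi_n,h_0,\dots,h_n)
\]
has $(4n+4)+3(n+1)+(n+1)=8n+8$ coordinates.

\claim{3}{For $f_0$, every point of $Z'$ is dominated by a point of $S\cap U$, and no point of $S$ is dominated.}

Let $j\in J'$ and $x\in M_j$. The vectors $f_0(\pi_j(x))$ and $f_0(x)$ differ only in the coordinate $h_{c(j)}$, where the first is larger by $2^{-j}$. As $\pi_j$ is onto, the first assertion follows.

Let $x\in S$, $x'\in C\setminus\{x\}$, and $f_0(x')\le f_0(x)$. Then $g(x')=g(x)$. So $x\in M_j$ for some $j\in J'$, and either $x'=\pi_j(x)$, or $x'\in M_i$ with $i\in J'$ and $\pi_i(x')=\pi_j(x)$. In the latter case, $i\ne j$ implies $c(i)\ne c(j)$, since $P_i$ meets $P_j$. Hence, unless $x'\in M_j$, we have
\[
h_{c(j)}(x')=h_{c(j)}(\pi_j(x))>h_{c(j)}(x),
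\]
which is impossible. If $x'\in M_j$, then $f_0(x')=f_0(x)$. So $x$ is not dominated.

\medskip
Every point of $Z''$ is an accumulation point of $I$. So there are distinct points $s_j\in I$, $j\in J''$, with $\dist(s_j,P_j)<1/j$. We change $f_0$ at these points only. In the block $\hat\varphi_{c(j)}$, let $f(s_j)$ be the constant value of that block on $P_j$. In each other coordinate, let $f(s_j)$ be the minimum of that coordinate of $f_0$ over $P_j$, minus $2^{-j}$. The changes occur at isolated points, and they tend to zero by uniform continuity of $f_0$. So the new map $f$ is continuous on $C$.

\claim{4}{For $f$, every point of $C\setminus S$ is dominated by a point of $S$, and no point of $S$ is dominated.}

The point $s_j$ dominates $P_j$, and Claim 3 takes care of $Z'$. It remains to examine the comparisons involving a changed point. The first block has negative coordinate sum at $s_j$ and zero sum at unchanged points. So no unchanged point dominates $s_j$.

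Suppose that $f(s_j)\le f(x)$. The block corresponding to $\hat\varphi_{c(j)}$ has sum zero at $s_j$ and sum at most zero at $x$. Hence it has the same value at both points. If $x$ is unchanged, this means $x\in P_j$, so $x\notin S$. If $x=s_i$, the zero sum forces $c(i)=c(j)$, and then $i=j$. This proves the claim.

\medskip
Finally, extend $f$ to a continuous map $\tilde f$ on $\R^n$ by Tietze's theorem. Using the maximum norm, put
\[
f(x)=\tilde f(x)+\big(\dist(\tilde f(x),\tilde f(C))+\dist(x,C)\big)\one .
\]
The values on $C$ are unchanged. Since $\tilde f(C)$ is compact, each $x\notin C$ is dominated by a point of $C$. Claim 4 and the transitivity of domination complete the proof.
\end{proof}

\begin{remark}
By Theorem~\ref{Gdelta} and Example~\ref{lex}, the least number of continuous criteria which suffices for all nonempty efficient sets in $\R^n$ lies between $n+1$ and $8n+8$. We do not know its exact value. For semilinear and semialgebraic sets with $n\ge2$, it is $n+1$ by Section 3.
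\end{remark}

\begin{thebibliography}{99}

\bibitem{ABB} Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol.~II, pp.~87--91. Princeton University Press, Princeton (1953)

\bibitem{CPP} Carton, O., Perrin, D., Pin, J.-\'E.: A survey on difference hierarchies of regular languages. Log. Methods Comput. Sci. \textbf{14}(1:24), 1--23 (2018)

\bibitem{DM} Dougherty, R., Miller, C.: Definable Boolean combinations of open sets are Boolean combinations of open definable sets. Illinois J. Math. \textbf{45}, 1347--1350 (2001)

\bibitem{vdD} van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

\bibitem{FMY} Fang, Y.P., Meng, K., Yang, X.Q.: Piecewise linear multicriteria programs: the continuous case and its discontinuous generalization. Oper. Res. \textbf{60}, 398--409 (2012)

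\bibitem{Hau} Hausdorff, F.: Set Theory. Chelsea, New York (1957)

\bibitem{HW} Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)

\bibitem{Kec} Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\bibitem{KPT} Kim, D.S., Ph\d{a}m, T.-S., Tuyen, N.V.: On the existence of Pareto solutions for polynomial vector optimization problems. arXiv:1611.07108

\bibitem{Luan} Luan, N.N.: Piecewise linear vector optimization problems on locally convex Hausdorff topological vector spaces. arXiv:1705.06893

\bibitem{Mat} Matou\v{s}ek, J.: Using the Borsuk--Ulam Theorem. Springer, Berlin (2003)

\bibitem{YY} Yang, X.Q., Yen, N.D.: Structure and weak sharp minimum of the Pareto solution set for piecewise linear multiobjective optimization. J. Optim. Theory Appl. \textbf{147}, 113--124 (2010)

\bibitem{ZY08} Zheng, X.Y., Yang, X.Q.: The structure of weak Pareto solution sets in piecewise linear multiobjective optimization in normed spaces. Sci. China Ser. A \textbf{51}, 1243--1256 (2008)

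\bibitem{ZY21} Zheng, X.Y., Yang, X.Q.: Fully piecewise linear vector optimization problem. arXiv:2009.10540

\end{thebibliography}
\end{document}
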